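\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\e}{{\mathrm e}}
\newcommand{\E}{{\mathbb E}}

\title[Optimal guarantees for submodular maximization]{Optimal performance guarantees for submodular maximization at every curvature and density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C27, 90C59, 68W25}
\keywords{approximation, cardinality, curvature, greedy algorithm, submodular maximization, value oracle}

\begin{document}

\begin{abstract}
We determine the best performance guarantee that polynomially many function evaluations can give for maximizing a nondecreasing submodular function of total curvature at most $\alpha$ over the subsets that contain a fraction $c$ of the problem domain. It equals $1-\alpha(1-c)^{1/c}$ for $c\le 1/2$, and it is the minimum of an elementary function of two variables for $c>1/2$. A randomized algorithm attains it up to any $\varepsilon>0$, with a linear number of evaluations when $\alpha<1$, $c$ and $\varepsilon$ are fixed. The guarantee strictly improves the greedy guarantee of Laitila and Moilanen, the guarantee $1-\alpha/\e$ of Sviridenko, Vondr\'ak and Ward and, for $\alpha<1$, the optimal guarantee in terms of $c$ alone.
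\end{abstract}

\maketitle

\section{Introduction}

Let $X=\{1,\dots,n\}$, and let $f\colon 2^X\to\mathbb R_+$ be a nondecreasing set function with $f(\emptyset)=0$. Suppose that $f$ is submodular, which means that the increment $f(S\cup\{i\})-f(S)$ is a nonincreasing function of $S\subset X\setminus\{i\}$ for each $i$. Given an integer $1\le T<n$, the problem studied here is
\begin{align}\label{prob}
\max\{f(S)\colon S\subset X,\ |S|=T\}.
\end{align}
We write $S_{opt}$ for an optimal solution and call $c=T/n$ the density of the problem. The function $f$ has total curvature at most $\alpha\in(0,1]$ if
\begin{align}\label{curv}
f(X)-f(X\setminus\{i\})\ge(1-\alpha)f(\{i\})\qquad\text{for all } i\in X.
\end{align}
Algorithms learn about $f$ only by evaluating it on subsets of $X$. The total curvature can be computed from $2n+1$ evaluations.

The greedy algorithm builds a solution $S_{gr}$ in $T$ steps, each of which adds an element with the largest increment. Nemhauser, Wolsey and Fisher \cite{NWF78} proved that $f(S_{gr})/f(S_{opt})\ge 1-(1-1/T)^T$, and Conforti and Cornu\'ejols \cite{CC84} sharpened this to $\alpha^{-1}(1-(1-\alpha/T)^T)$. Laitila and Moilanen \cite{LM15} took into account the overlap of $S_{gr}$ and $S_{opt}$, which is at least $m=\max\{0,2T-n\}$, and obtained
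\begin{align}\label{LM}
\frac{f(S_{gr})}{f(S_{opt})}\ge\frac1\alpha\left(1-\left(1-\frac{\alpha m}{T}\right)\left(1-\frac\alpha T\right)^{T-m}\right)=:\widetilde G(T,\alpha,n).
\end{align}
They also showed that \eqref{LM} is tight for the greedy algorithm. A better guarantee in these parameters therefore needs another algorithm.

The best guarantee over all algorithms with polynomially many evaluations is understood when only one of $\alpha$ and $c$ is prescribed. In terms of $\alpha$ it is $1-\alpha/\e$, by a theorem of Sviridenko, Vondr\'ak and Ward \cite{SVW17} that extends \cite{NW78}. In terms of $c$ it is
\begin{align}\label{rho1}
\rho_1(c)=\begin{cases}1-(1-c)^{1/c},&c\le 1/2,\\[1mm]
1-\dfrac{1-c}{(\sqrt c+\sqrt{1-c})^2},&c>1/2.\end{cases}
\end{align}
The first line is achieved by the measured continuous greedy algorithm of \cite{FNS11}, and the second can be derived from the continuous double greedy algorithm of \cite{BFNS14}. Filmus, Schwartz and Smal \cite{FSS25} proved matching upper bounds when $1/c$ is an integer (see also \cite{V13}) and for rational $c>1/2$. For tight bounds at general densities, see Feldman and Kuhnle \cite{FK25}.

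As far as we know, the optimal guarantee in terms of both parameters, which is the setting of \eqref{LM}, has not been determined for any $\alpha<1$ and $0<c<1$. We determine it for all of them. Put
\begin{align*}
H(\sigma,t)=\frac{c(1-\alpha t^\sigma)+\alpha(1-c)\sigma t^{\sigma+1}}{c(1-\alpha t^\sigma)+\alpha(1-c)\sigma t^{\sigma}}
\end{align*}
and
\begin{align}\label{rho}
\rho(\alpha,c)=\begin{cases}1-\alpha(1-c)^{1/c},&0<c\le 1/2,\\[1mm]
\min\left\{H(\sigma,t)\colon 1\le\sigma\le\frac{c}{1-c},\ 0\le t\le1\right\},&1/2<c<1.\end{cases}
\end{align}

\begin{theorem}\label{thm}
Let $\alpha\in(0,1]$ and $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(i)] Let $1\le T<n$, $c=T/n$ and $D=\min\{n,1/(c(1-\alpha))\}$, with $D=n$ if $\alpha=1$. For every $f$ of total curvature at most $\alpha$, Algorithm \ref{alg} below uses $O(nD^2/\varepsilon^2)$ evaluations and returns a random set $S$ with $|S|=T$ and
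\begin{align*}
\E f(S)\ge(\rho(\alpha,c)-\varepsilon)f(S_{opt}).
\end{align*}
\item[(ii)] For every $c\in(0,1)$ there is $\gamma>0$ with the following property. Let $n$ be large enough and $T=\lfloor cn\rfloor$. For every randomized algorithm for \eqref{prob} that uses at most $\e^{\gamma n}$ evaluations, there is a nonzero $f$ of total curvature at most $\alpha$ on which its output $S$ satisfies
\begin{align*}
\E f(S)\le(\rho(\alpha,c)+\varepsilon)f(S_{opt}).
\end{align*}
\end{itemize}
\end{theorem}

The proof occupies Section \ref{secproof}. Algorithm \ref{alg} uses at most three real constants, which depend only on $\alpha$ and $c$. Given these, it performs a number of elementary operations on real numbers that is polynomial in $n$ and $1/\varepsilon$.

\begin{remark}
For fixed $\alpha<1$, $c$ and $\varepsilon$, the algorithm needs $O(n)$ evaluations, whereas the greedy algorithm makes $\Theta(n^2)$. The table compares the guarantees to three decimals. It uses the closed forms of Remark \ref{closed}, and $\widetilde G$ is taken in the limit $n\to\infty$.
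\begin{center}
\smallskip
\begin{tabular}{cc|ccc|c}
$\alpha$&$c$&$\widetilde G$&$1-\alpha/\e$&$\rho_1(c)$&$\rho(\alpha,c)$\\\hline
$0.5$&$0.25$&$0.787$&$0.816$&$0.684$&$0.842$\\
$0.5$&$0.50$&$0.787$&$0.816$&$0.750$&$0.875$\\
$0.5$&$0.60$&$0.806$&$0.816$&$0.798$&$0.907$\\
$0.9$&$0.75$&$0.782$&$0.669$&$0.866$&$0.887$
\end{tabular}
\smallskip
\end{center}
Unlike \eqref{LM}, our guarantee holds in expectation and up to $\varepsilon$. By returning the better of $S$ and $S_{gr}$, one also keeps every guarantee of \cite{LM15} with certainty. The boundary cases $\alpha=1$ and $c\to0$ of \eqref{rho} are the known values quoted above, and we do not claim them as new.
\end{remark}

The improvement seen in the table holds in general, and already for finite $n$.

\begin{corollary}\label{cor}
Let $\alpha\in(0,1]$ and $c\in(0,1)$. Then
\begin{align}\label{lin}
\rho(\alpha,c)\ge 1-\alpha(1-\rho_1(c)).
\end{align}
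In particular $\rho(\alpha,c)>1-\alpha/\e$, and $\rho(\alpha,c)>\rho_1(c)$ if $\alpha<1$. Moreover,
\begin{align*}
\rho(\alpha,T/n)>\widetilde G(T,\alpha,n)\qquad\text{whenever }\sqrt n<T<n,
\end{align*}
a range that includes all integers $T$ with $n/2<T<n$.
\end{corollary}

\begin{proof}
For $c\le1/2$, \eqref{lin} is an equality. Let $c>1/2$. We may assume $0<t<1$, since otherwise $H=1$. The denominator of $H$ is $c-\alpha t^\sigma(c-(1-c)\sigma)$, which is nonincreasing in $\alpha$. Replacing $\alpha$ by $1$ there and using Bernoulli's inequality $t^{-\sigma}-1\ge\sigma(1-t)/t$, we get
\begin{align*}
1-H(\sigma,t)\le\frac{\alpha(1-c)}{c\,\frac{t^{-\sigma}-1}{\sigma(1-t)}+\frac{1-c}{1-t}}
\le\frac{\alpha(1-c)}{\frac ct+\frac{1-c}{1-t}}\le\frac{\alpha(1-c)}{(\sqrt c+\sqrt{1-c})^2}.
\end{align*}
This proves \eqref{lin}. The next two claims follow from $0<1-\rho_1(c)<1/\e$.

For the last claim let $c=T/n$ and $d=T-m=\min\{T,n-T\}$. Then
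\begin{align*}
\widetilde G(T,\alpha,n)=\frac mT+\frac1T\left(1-\frac{\alpha m}T\right)\sum_{j=0}^{d-1}\left(1-\frac\alpha T\right)^j.
\end{align*}
Products of nonnegative, nonincreasing convex functions are convex, so this expression is convex in $\alpha\in[0,1]$. Its values at $\alpha=0$ and $\alpha=1$ give $\widetilde G\le1-\alpha\frac dT(1-1/T)^d$. By \eqref{lin} it suffices to show that
\begin{align*}
1-\rho_1(c)<\frac dT\left(1-\frac1T\right)^d.
\end{align*}
If $T\le n/2$, this holds because $d=T$, $c>1/T$ and $(1-u)^{1/u}$ is strictly decreasing in $u$. If $T>n/2$, put $u=d/T\in(0,1)$. Then $1-\rho_1(c)=u/(1+\sqrt u)^2$, and $T\ge2$ gives $(1-1/T)^{-d}\le4^u\le1+3u<(1+\sqrt u)^2$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{secproof}

We begin with part (i). Write $\rho=\rho(\alpha,c)$, $f_i=f(\{i\})$ and $O=S_{opt}$. Let $o$ be the indicator vector of $O$, and let
\begin{align*}
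\Theta=\Big\{\theta\in[0,1]^n\colon\sum_i\theta_i=T\Big\}.
\end{align*}
The multilinear extension of $f$ is $F(x)=\E f(R_x)$, where $x\in[0,1]^n$ and $R_x$ contains each $i$ independently with probability $x_i$. To each $\theta\in\Theta$ we shall attach a point $x(\theta)\in\Theta$ and a vector $g(\theta)$, neither of which depends on $O$, such that
\begin{align}\label{key}
F(x(\theta))\ge\rho f(O)+\langle g(\theta),\theta-o\rangle.
\end{align}
Online gradient ascent \cite{Z03} then makes the last term almost nonnegative on average.

This way of using an inequality like \eqref{key} comes from non-oblivious local search and gradient ascent (\cite{FW14}, \cite{ZDCHY22}), and was formalized by Pedramfar and Aggarwal \cite{PA24}. Our point $x(\theta)$ is a convex combination of $\theta$ and $(c,\dots,c)$, as in the rounding used for coverage functions in \cite{FSS25}. What has to be found is a vector $g(\theta)$ that gives the constant $\rho$.

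The derivative $\partial_iF(x)=\E[f(R_x\cup\{i\})-f(R_x\setminus\{i\})]$ lies in $[0,f_i]$ and is nonincreasing in $x$. Hence, if $x\le y$ coordinatewise,
\begin{align}\label{conc}
\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle.
\end{align}
We also need a linear minorant of $F$. Define
\begin{align*}
w_i=\begin{cases}f(O\cap\{1,\dots,i\})-f(O\cap\{1,\dots,i-1\}),&i\in O,\\(1-\alpha)f_i,&i\notin O.\end{cases}
\end{align*}
On $O$ this is the greedy vector of Edmonds \cite{E70}. We have $0\le w_i\le f_i$ and $\sum_{i\in O}w_i=f(O)$. Build a set $S$ by adding first the elements of $S\cap O$ in increasing order and then the others. By submodularity and \eqref{curv}, each element $i$ contributes at least $w_i$. Thus $f(S)\ge\sum_{i\in S}w_i$, and
\begin{align}\label{minor}
F(x)\ge\langle w,x\rangle\qquad\text{for all }x\in[0,1]^n.
\end{align}

Given $\theta\in[0,1]^n$ and $x\in(0,1)^n$, each of the next two lemmas produces nonnegative vectors $A$, $B$ and $h$ such that
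\begin{gather}
F(x)\ge\langle h,\theta-o\rangle+\sum_{i\in O}w_iA_i+\sum_{i\notin O}w_iB_i,\label{path}\\
\theta_iA_i+(1-\theta_i)B_i=x_i\qquad\text{for all }i.\label{mass}
\end{gather}
The first will be used for $c\le1/2$. It reaches $x$ from below along a path of the measured continuous greedy type \cite{FNS11}, on which each coordinate has its own starting time.

\begin{lemma}\label{up}
Let $s_i=(1-x_i)^{1/\theta_i}$, with $s_i=0$ if $\theta_i=0$, and let $\xi_i(s)=\max\{0,1-(1-x_i)s^{-\theta_i}\}$ for $0<s\le1$. Then \eqref{path} and \eqref{mass} hold with
\begin{align*}
A_i=1-s_i,\qquad B_i=\int_0^1\xi_i(s)\,ds,\qquad h_i=\int_{s_i}^1(1-\xi_i(s))\,\partial_iF(\xi(s))\,ds.
\end{align*}
\end{lemma}

\begin{proof}
The path $\xi$ is Lipschitz and ends at $\xi(1)=x$. We have $\xi_i(s)=0$ for $s\le s_i$, and $s\xi_i'(s)=\theta_i(1-\xi_i(s))$ for $s>s_i$. Integrating the derivative of $s\xi_i(s)$ gives $x_i=B_i+\theta_i(A_i-B_i)$, which is \eqref{mass}. Integrating the derivative of $sF(\xi(s))$ gives
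\begin{align}\label{upid}
F(x)=\int_0^1F(\xi(s))\,ds+\langle h,\theta\rangle.
\end{align}
For fixed $s$, raise to $1$ those coordinates $i\in O$ of $\xi(s)$ for which $s_i<s$. Applying \eqref{conc} and \eqref{minor} to the resulting point, we get
\begin{align*}
F(\xi(s))+\sum_{i\in O,\ s_i<s}(1-\xi_i(s))\,\partial_iF(\xi(s))\ge\sum_{i\in O,\ s_i<s}w_i+\sum_{i\notin O}w_i\xi_i(s).
\end{align*}
Integration over $s$ and substitution in \eqref{upid} yield \eqref{path}.
\end{proof}

The second lemma will be used for $c>1/2$. It descends from $(1,\dots,1)$ to a point $y\ge x$, and then approaches $x$ from $0$ and $y$ at the same time. The latter stage adapts the double greedy analysis of \cite{BFNS14}. The two stages are balanced by a parameter $\beta\in(0,1]$, for which we put
\begin{align*}
a=(1-\beta)^2,\qquad b=\beta^2,\qquad d=2\beta(1-\beta),\qquad\kappa(u)=b+du.
\end{align*}
Note that $a+b+d=1$, that $d^2=4ab$, and that $0<\kappa\le1$ on $[0,1]$.

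\begin{lemma}\label{down}
Suppose that $y_i:=x_i/\kappa(\theta_i)\le1$ for all $i$. Let $s_i=y_i^{1/(1-\theta_i)}$, with $s_i=0$ if $\theta_i=1$. For $0<s\le1$ let
\begin{gather*}
\eta_i(s)=\min\{1,y_is^{\theta_i-1}\},\\
P_i(s)=\partial_iF(sx),\qquad Q_i(s)=\partial_iF(sx+(1-s)y).
\end{gather*}
Then \eqref{path} and \eqref{mass} hold with
\begin{align*}
A_i=b\int_0^1\eta_i(s)\,ds+dy_i,\qquad B_i=bs_i,\qquad h=bh^{(1)}+dh^{(2)},
\end{align*}
where
\begin{align*}
h_i^{(1)}&=\int_{s_i}^1\eta_i(s)\,\partial_iF(\eta(s))\,ds,\\
h_i^{(2)}&=\int_0^1\big((y_i-x_i)P_i(s)+x_iQ_i(s)\big)\,ds.
\end{align*}
\end{lemma}

\begin{proof}
The path $\eta$ is Lipschitz and ends at $y$. We have $\eta_i(s)=1$ for $s\le s_i$, and $s\eta_i'(s)=-(1-\theta_i)\eta_i(s)$ for $s>s_i$. Write $\bar\eta_i=\int_0^1\eta_i(s)\,ds$. Integrating the derivative of $s\eta_i(s)$ gives $y_i=\theta_i\bar\eta_i+(1-\theta_i)s_i$. Hence $\theta_iA_i+(1-\theta_i)B_i=(b+d\theta_i)y_i=x_i$, which is \eqref{mass}. In the same way,
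\begin{align*}
F(y)=\int_0^1F(\eta(s))\,ds-\sum_i(1-\theta_i)h_i^{(1)}.
\end{align*}
For fixed $s$, lower to $0$ those coordinates $i\notin O$ of $\eta(s)$ for which $s_i<s$. By \eqref{conc} and \eqref{minor},
\begin{align*}
F(\eta(s))\ge\sum_{i\notin O,\ s_i<s}\eta_i(s)\,\partial_iF(\eta(s))+\sum_{i\in O}w_i\eta_i(s)+\sum_{i\notin O,\ s\le s_i}w_i.
\end{align*}
The last two displays give
\begin{align}\label{stage1}
F(y)\ge\langle h^{(1)},\theta-o\rangle+\sum_{i\in O}w_i\bar\eta_i+\sum_{i\notin O}w_is_i.
\end{align}

For the second stage, let $y^O=(o_iy_i)_i$ and
\begin{align*}
\varphi(s)=aF(sx)+bF(sx+(1-s)y)+dF(sx+(1-s)y^O).
\end{align*}
Write $\kappa_i=\kappa(\theta_i)$ and $Z_i=\partial_iF(sx+(1-s)y^O)$. Then $Q_i\le Z_i\le P_i$ and
\begin{align*}
\varphi'(s)=\sum_iy_i\big(a\kappa_iP_i-b(1-\kappa_i)Q_i+d(\kappa_i-o_i)Z_i\big).
\end{align*}
Checking $o_i=0$ and $o_i=1$ separately, we see that
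\begin{align*}
(\kappa_i-o_i)Z_i&\ge(1-o_i)\kappa_iQ_i-o_i(1-\kappa_i)P_i\\
&=(1-\theta_i)\kappa_iQ_i-\theta_i(1-\kappa_i)P_i+(\theta_i-o_i)\big((1-\kappa_i)P_i+\kappa_iQ_i\big).
\end{align*}
Since $\kappa_i=b+d\theta_i$ and $1-\kappa_i=a+d(1-\theta_i)$, both $a\kappa_i-d\theta_i(1-\kappa_i)$ and $b(1-\kappa_i)-d(1-\theta_i)\kappa_i$ are equal to $ab-d^2\theta_i(1-\theta_i)=ab(1-2\theta_i)^2$. Therefore
\begin{align*}
\varphi'(s)\ge ab\sum_iy_i(1-2\theta_i)^2(P_i-Q_i)+d\sum_i(\theta_i-o_i)\big((y_i-x_i)P_i+x_iQ_i\big).
\end{align*}
The first sum is nonnegative, so integration gives
\begin{align*}
F(x)=\varphi(1)\ge bF(y)+dF(y^O)+d\langle h^{(2)},\theta-o\rangle.
\end{align*}
Bounding $F(y)$ by \eqref{stage1} and $F(y^O)$ by \eqref{minor}, we obtain \eqref{path}.
\end{proof}

Our next task is to choose $x$ as a function of $\theta$. The following lemma reduces the inequalities we need to a tangency condition.

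\begin{lemma}\label{tangent}
Let $L$ and $M$ be affine functions on $[0,1]$. Suppose that $L$ is nondecreasing with $L(0)\ge0$, and that $M$ is nonincreasing with values in $(0,1)$. If $L(u)$ and $\alpha uM(u)^{1/u}$ have the same value and the same derivative at some $u_0\in(0,1)$, then $L(u)\ge\alpha uM(u)^{1/u}$ for all $u\in(0,1]$.
\end{lemma}

\begin{proof}
As $L(u_0)>0$, the function $L$ is positive on $(0,1]$. We must show that
\begin{align*}
\psi(u)=u\ln\frac{L(u)}{\alpha u}-\ln M(u)
\end{align*}
is nonnegative. We have $\psi(u_0)=\psi'(u_0)=0$ and $\psi(0+)=-\ln M(0)>0$. Moreover,
\begin{align*}
\psi''(u)=\left(\frac{M'}{M(u)}\right)^2-\frac{L(0)^2}{uL(u)^2}
\end{align*}
is nondecreasing. By Taylor's formula, so is
\begin{align*}
\frac{\psi(u)}{(u-u_0)^2}=\int_0^1(1-s)\,\psi''(u_0+s(u-u_0))\,ds.
\end{align*}
This function has a positive limit as $u\to0+$, and the claim follows.
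\end{proof}

\begin{lemma}\label{param}
There is an affine function $\Lambda\colon[0,1]\to(0,1)$, depending only on $\alpha$ and $c$, such that $\Lambda(c)=c$ and the following holds.
\begin{itemize}
\item[(a)] If $c\le1/2$, then for $0<u\le1$,
\begin{align*}
(1-\alpha)\Lambda(u)+(\alpha-\rho)u\ge\alpha u(1-\Lambda(u))^{1/u}.
\end{align*}
\item[(b)] If $c>1/2$, then there is $\beta\in(0,1]$ such that $\Lambda\le\kappa$ on $[0,1]$ and, for $0\le u<1$,
\begin{align*}
\Lambda(u)-\rho u\ge\alpha\beta^2(1-u)\left(\frac{\Lambda(u)}{\kappa(u)}\right)^{1/(1-u)}.
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
We shall twice use the formula
\begin{align}\label{der}
\frac{d}{du}\left(\alpha uM(u)^{1/u}\right)=\alpha M(u)^{1/u}\left(1-\frac{\ln M(u)}u+\frac{M'}{M(u)}\right).
\end{align}

(a) Let $K=\alpha(1-c)^{1/c}=1-\rho$ and $\ell=-c^{-1}\ln(1-c)$, so that $1<\ell<1/(1-c)$. Set
\begin{align*}
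\mu=\frac{1-\alpha+K\ell}{1-\alpha+K/(1-c)}\in(0,1),\qquad\Lambda(u)=c+\mu(u-c).
\end{align*}
Let $M=1-\Lambda$, and let $L$ be the left-hand side in (a). Then $L(0)\ge0$ and $L(c)=cK=\alpha cM(c)^{1/c}$. By the choice of $\mu$,
\begin{align*}
L'=K-(1-\alpha)(1-\mu)=K\left(1+\ell-\frac\mu{1-c}\right).
\end{align*}
This agrees with \eqref{der} at $u=c$, and it is positive because $1+\ell>2\ge1/(1-c)$. Lemma \ref{tangent} now gives (a).

(b) We pass to the variable $r=1-u$ and write $k(r)=\kappa(1-r)$. We have to find $\beta$ and an affine function $M(r)=\Lambda(1-r)$ with values in $(0,1)$ such that $M(1-c)=c$, $M\le k$ and
\begin{align}\label{goal}
M(r)-\rho(1-r)\ge\alpha\beta^2r\left(\frac{M(r)}{k(r)}\right)^{1/r},\qquad0<r\le1.
\end{align}

The function $H$ is continuous. It equals $1$ for $t\in\{0,1\}$ and lies in $(0,1)$ otherwise. So $0<\rho<1$, and the minimum in \eqref{rho} is attained at a point $(\sigma_0,t_0)$ with $0<t_0<1$. Put
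\begin{align*}
K=\frac{(1-\rho)c}{1-c},\qquad M_0(r)=\rho(1-r)+Kr,
\end{align*}
so that $M_0(1-c)=c$. The numerator of $H$ minus $\rho$ times its denominator is $(1-c)E(\sigma,t)$, where
\begin{align*}
E(\sigma,t)=K-\alpha t^\sigma(K+\sigma\rho-\sigma t).
\end{align*}
Thus $E\ge0$ on the rectangle in \eqref{rho}, and $E(\sigma_0,t_0)=0$. For $r=1/(\sigma+1)$, the only critical point of $E(\sigma,\cdot)$ in $(0,\infty)$ is $t=M_0(r)$. It is a global minimum, with value $K-\alpha M_0(r)^{1/r}$. With $r_0=1/(\sigma_0+1)\in[1-c,1/2]$, it follows that
\begin{align*}
t_0=M_0(r_0),\qquad K=\alpha t_0^{1/r_0}<1.
\end{align*}
In particular $M_0$ maps $[0,1]$ into $(0,1)$. Hence the function
\begin{align*}
\chi(r)=\ln M_0(r)-r\ln(K/\alpha),
\end{align*}
which is concave on $[0,1]$, is nonpositive on $[1-c,1/2]$ and vanishes at $r_0$. There are three cases.

\emph{Case 1: $\chi'(r_0)=0$.} By concavity $\chi\le0$ on $[0,1]$. This is \eqref{goal} for $M=M_0$ and $\beta=1$, in which case $k\equiv1$.

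\emph{Case 2: $\chi'(r_0)>0$.} Then $r_0=1/2$, so $K=\alpha t_0^2$ and $M_0'=K-\rho=-2t_0(1-\alpha t_0)$. For $\beta\in[t_0,1]$ let
\begin{align*}
\chi_\beta(r)=\ln\frac{M_0(r)}{k(r)}-2r\ln\frac{t_0}\beta.
\end{align*}
Since $k(1/2)=\beta$ and $k'=-2\beta(1-\beta)$, we have $\chi_\beta(1/2)=0$ and
\begin{align*}
\chi_\beta'(1/2)=2\big(\alpha t_0-\beta+\ln(\beta/t_0)\big).
\end{align*}
The last expression is nonpositive for $\beta=t_0$. It is positive for $\beta=1$, because $\chi_1=\chi$. Choose $\beta$ so that it vanishes. Then $M_0'/M_0-k'/k=2\ln(t_0/\beta)\le0$ at $r=1/2$. This difference has the sign of the constant $M_0'k-k'M_0$, so $M_0'/M_0\le k'/k\le0$ on all of $[0,1]$. Consequently
\begin{align*}
\chi_\beta''=(k'/k)^2-(M_0'/M_0)^2\le0,
\end{align*}
and $\chi_\beta\le0$ on $[0,1]$. That is, $M_0(r)/k(r)\le(t_0/\beta)^{2r}\le1$. For $M=M_0$, the right-hand side of \eqref{goal} is therefore at most $\alpha t_0^2r=Kr$, which is its left-hand side.

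\emph{Case 3: $\chi'(r_0)<0$.} Then $r_0=1-c$, so $t_0=c$ and $K=\alpha c^{1/(1-c)}<c$. With $\ell=-(1-c)^{-1}\ln c>1$, the assumption reads $\rho-K>c\ell$. Take $\beta=1$ and
\begin{align*}
\mu=\frac{\rho-K(1+\ell)}{1-K/c},\qquad M(r)=c-\mu(r-r_0),
\end{align*}
and let $L(r)=M(r)-\rho(1-r)$. We have
\begin{align*}
\mu-(\rho-K)=\frac{K(\rho-K-c\ell)}{c-K}>0,\qquad\rho-\mu=\frac{K(c(1+\ell)-\rho)}{c-K}>0,
\end{align*}
where the second inequality uses $c(1+\ell)>2c>1$. Thus $0<\mu<1$, and $M$ is decreasing with values in $(0,1)$. Further, $L'=\rho-\mu>0$, $L(r_0)=Kr_0=\alpha r_0M(r_0)^{1/r_0}$ and $L(0)=r_0(K-\rho+\mu)>0$. By the choice of $\mu$ we also have $L'=K(1+\ell-\mu/c)$, which agrees with \eqref{der} at $r_0$. Lemma \ref{tangent} gives \eqref{goal}.
\end{proof}

\begin{remark}\label{closed}
For $c>1/2$, the two extreme values of $\sigma$ lead to closed forms. With $\tau=\sqrt c/\big(\sqrt c+\sqrt{c-\alpha(2c-1)}\big)$,
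\begin{align*}
\rho(\alpha,c)=\begin{cases}1-\alpha(1-c)c^{c/(1-c)}&\text{if }\alpha c^{c/(1-c)}\le1+\frac{c\ln c}{1-c},\\[1mm]
1-\alpha\tau^2(1-c)/c&\text{if }\alpha\tau\ge1+\ln\tau.\end{cases}
\end{align*}
To see this, define $K$, $M_0$, $E$ and $\chi$ with the claimed value in place of $\rho$. In the first case $M_0(1-c)=c$ and $\chi(1-c)=0$, and the condition says that $\chi'(1-c)\le0$. In the second case $M_0(1/2)=\tau$ and $\chi(1/2)=0$, and the condition says that $\chi'(1/2)\ge0$. By concavity $\chi\le0$ on $[1-c,1/2]$ in both cases. Hence the minimum of $E$ over the rectangle in \eqref{rho} is $0$, as required.
\end{remark}

We can now prove \eqref{key}. For $\theta\in\Theta$ define $x=x(\theta)$ by $x_i=\Lambda(\theta_i)$. Since $\Lambda$ is affine and fixes $c$, we have $x\in\Theta$. Take $A$, $B$ and $h$ from Lemma \ref{up} if $c\le1/2$, and from Lemma \ref{down}, with the $\beta$ of Lemma \ref{param}, if $c>1/2$. In both cases \eqref{mass} and Lemma \ref{param} give
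\begin{align*}
\theta_iA_i+(1-\alpha)(1-\theta_i)B_i\ge\rho\theta_i.
\end{align*}
Indeed, the left-hand side equals $(1-\alpha)x_i+\alpha\theta_i(1-s_i)$ in the first case and $x_i-\alpha\beta^2(1-\theta_i)s_i$ in the second. At the endpoints omitted in Lemma \ref{param} we have $s_i=0$, and the left-hand sides in that lemma are nonnegative there by continuity. Writing
\begin{align*}
A_i^*=\max\{0,\rho-A_i\},\qquad B_i^*=(1-\alpha)B_i,
\end{align*}
we conclude that $(1-\theta_i)B_i^*\ge\theta_iA_i^*$. Define $g=g(\theta)$ by
\begin{align*}
g_i=h_i+f_i(A_i^*+B_i^*).
\end{align*}
From \eqref{path}, $\sum_{i\in O}w_i=f(O)$ and $0\le w_i\le f_i$, we get
\begin{align*}
F(x)-\rho f(O)&\ge\langle h,\theta-o\rangle+\sum_if_i\big((1-o_i)B_i^*-o_iA_i^*\big)\\
&=\langle g,\theta-o\rangle+\sum_if_i\big((1-\theta_i)B_i^*-\theta_iA_i^*\big).
\end{align*}
The last sum is nonnegative, so \eqref{key} holds.

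The numbers $A_i^*,B_i^*\in[0,1]$ are elementary functions of $\theta_i$. To estimate $h$, replace the integral over $s$ by one uniform sample $s\in(0,1]$. At most three points $z$ then occur at which a gradient is needed. For each of them draw one set $R_z$, and replace $\partial_iF(z)$ by $f(R_z\cup\{i\})-f(R_z\setminus\{i\})$. This takes at most $3(n+1)$ evaluations, and the estimate of $h_i$ lies in $[0,f_i]$. We obtain a random vector $\hat g(\theta)$ with mean $g(\theta)$ and with $0\le\hat g_i(\theta)\le3f_i$.

Let $W=\sum_if_i$. We may assume $W>0$, since otherwise $f=0$. Put
\begin{align*}
\omega_i=f_i+\frac Wn,\qquad\|z\|^2=\sum_i\omega_iz_i^2,\qquad J=\left\lceil\frac{25D^2}{\varepsilon^2}\right\rceil,\qquad\nu=\frac1{2\sqrt J}.
\end{align*}
The point of $\Theta$ nearest to $z$ in this norm is obtained by truncating the numbers $z_i-\zeta/\omega_i$ to $[0,1]$, for a scalar $\zeta$ that can be found by sorting. We also use randomized pipage rounding \cite{CCPV11}: given $x\in\Theta$, it produces in polynomial time, and without evaluating $f$, a random set $S$ with $|S|=T$ and $\E f(S)\ge F(x)$.

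\begin{algorithm}\label{alg}
\
\begin{description}
\item[Step 0] Evaluate $f_1,\dots,f_n$ and set $\theta^1=(c,\dots,c)$.
\item[Step $j$ ($1\le j\le J$)] Draw $\hat g^j=\hat g(\theta^j)$ with fresh randomness. Let $\theta^{j+1}$ be the point of $\Theta$ nearest to $(\theta_i^j+\nu\hat g_i^j/\omega_i)_i$.
\item[Step $J+1$] Choose $j\in\{1,\dots,J\}$ uniformly at random, round $x(\theta^j)$ to a set $S$ by pipage rounding, and return $S$.
\end{description}
\end{algorithm}

The algorithm uses $O(nJ)=O(nD^2/\varepsilon^2)$ evaluations. Projection onto $\Theta$ does not increase the distance to $o\in\Theta$, so
\begin{align*}
\|\theta^{j+1}-o\|^2\le\|\theta^j-o\|^2+2\nu\langle\hat g^j,\theta^j-o\rangle+9\nu^2W.
\end{align*}
Summing over $j$ and using $\|\theta^1-o\|^2\le2W$, we find
\begin{align*}
\frac1J\sum_{j=1}^J\langle\hat g^j,\theta^j-o\rangle\ge-\frac{2W+9\nu^2JW}{2\nu J}\ge-\frac{5W}{\sqrt J}\ge-\frac{\varepsilon W}D.
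\end{align*}
The conditional mean of $\hat g^j$ given $\theta^j$ is $g(\theta^j)$. Hence \eqref{key} yields
\begin{align*}
\E f(S)\ge\frac1J\sum_{j=1}^J\E F(x(\theta^j))\ge\rho f(O)-\frac{\varepsilon W}D.
\end{align*}
Finally, $W\le Df(O)$. Indeed, $f_i\le f(O)$ for each $i$, and by \eqref{curv} the $T$ elements with the largest $f_i$ form a set of value at least $(1-\alpha)cW$. This proves part (i).

\medskip

We turn to part (ii). The proof hides a good set inside a function that looks symmetric, following \cite{MSV08} and \cite{V13}. As in \cite{SVW17}, an additive term controls the curvature. For $c>1/2$ we also include elements on which $f$ is additive, as in \cite{FSS25}. We give the construction in full, because it has to respect both the curvature and the density.

Fix $c\in(0,1)$, let $n$ be large, and put $T=\lfloor cn\rfloor$ and $q=n-T$. If $c\le1/2$, let $p=T$, so that $p\le q$, and define on $[0,1]^2$
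\begin{align*}
\Phi(u,v)=(1-\alpha)(pu+qv)+\alpha p\big(1-(1-u)(1-v)^{q/p}\big).
\end{align*}
If $c>1/2$, let $(\sigma_0,t_0)$ attain the minimum in \eqref{rho}, let $p=\min\{T,\lceil\sigma_0q\rceil\}$, and define
\begin{align*}
\Phi(u,v)=pu+qv-\alpha qvu^{p/q}.
\end{align*}
In this case $q\le p\le T$, and $p/q\to\sigma_0$ as $n\to\infty$. In the two cases the pair $(\partial_u\Phi/p,\ \partial_v\Phi/q)$ equals, respectively,
\begin{gather*}
\big(1-\alpha+\alpha(1-v)^{q/p},\ 1-\alpha+\alpha(1-u)(1-v)^{q/p-1}\big),\\
\big(1-\alpha vu^{p/q-1},\ 1-\alpha u^{p/q}\big).
\end{gather*}
Its two entries are continuous, lie in $[1-\alpha,1]$, are nonincreasing in both variables, and agree when $u=v$. Also $\Phi(0,0)=0$ and $\Phi(1,0)=p$.

Next we flatten $\Phi$ near the diagonal. Let $N=p+q$, $\delta=\varepsilon/3$ and $z=(pu+qv)/N$, and put
\begin{align*}
\pi(u,v)=\begin{cases}(u-q\delta/N,\ v+p\delta/N),&u-v\ge\delta,\\(z,z),&|u-v|\le\delta,\\(u+q\delta/N,\ v-p\delta/N),&u-v\le-\delta.\end{cases}
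\end{align*}
The point $\pi(u,v)$ lies on the segment from $(u,v)$ to $(z,z)$, and hence in $[0,1]^2$. The map $\pi$ is continuous, and its coordinates are nondecreasing in $u$ and $v$. Let $\Psi=\Phi\circ\pi$. On each of the three regions $\nabla\Psi=(\nabla\Phi)\circ\pi$. On the outer regions this holds because $\pi$ is a translation, and on the middle one because $\partial_u\Phi/p=\partial_v\Phi/q$ on the diagonal. Thus $\Psi$ is continuously differentiable, and $\partial_u\Psi/p$ and $\partial_v\Psi/q$ lie in $[1-\alpha,1]$ and are nonincreasing in both variables. Moreover $\Psi(0,0)=0$ and
\begin{align*}
\Psi(1,0)\ge\Phi(1-\delta,0)\ge(1-\delta)p.
\end{align*}

Fix a set $Y\subset X$ with $|Y|=N$. If $c\le1/2$, then $Y=X$ and we put $\lambda=1$. If $c>1/2$, we put $\lambda=1-\alpha t_0^{p/q}$. For $I\subset Y$ with $|I|=p$, define
\begin{align*}
f^I(S)&=\Psi\left(\frac{|S\cap I|}p,\frac{|S\cap(Y\setminus I)|}q\right)+\lambda|S\setminus Y|,\\
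f^*(S)&=\Phi\left(\frac{|S\cap Y|}N,\frac{|S\cap Y|}N\right)+\lambda|S\setminus Y|.
\end{align*}
An increment of $f^I$ is either $\lambda$ or the average of $\partial_u\Psi/p$ or $\partial_v\Psi/q$ over a segment. All increments therefore lie in $[1-\alpha,1]$ and are nonincreasing in $S$. So $f^I$ is nondecreasing and submodular, has total curvature at most $\alpha$, and satisfies $f^I(\emptyset)=0$ and $f^I\le n$. The set $I\cup(X\setminus Y)$ has $T$ elements, so the optimal value for $f^I$ is at least $(1-\delta)V$, where
\begin{align*}
V=p+\lambda(T-p)\ge p.
\end{align*}

Let $U=\max\{f^*(S)\colon|S|=T\}$. We claim that
\begin{align}\label{gap}
U/V\le\rho(\alpha,c)+o(1)\qquad\text{as }n\to\infty.
\end{align}
If $c\le1/2$, then $V=T$ and $U=T(1-\alpha(1-T/n)^{n/T})$, so \eqref{gap} holds. If $c>1/2$, write $\sigma=p/q$. For $|S|=T$ and $z=|S\cap Y|/N$ we have
\begin{align*}
f^*(S)=\lambda T+\alpha q\big((\sigma+1)t_0^\sigma z-z^{\sigma+1}\big)\le\lambda T+\alpha q\sigma t_0^{\sigma+1},
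\end{align*}
since the middle expression is largest at $z=t_0$. On the other hand $V=\lambda T+\alpha q\sigma t_0^\sigma$. The quotient of these two quantities tends to $H(\sigma_0,t_0)$, which proves \eqref{gap}.

Now choose $I$ uniformly at random. For a fixed set $S$, let $(u,v)$ be the argument of $\Psi$ in $f^I(S)$. Then $u$ is the mean of a sample of size $p$ drawn without replacement from a population of zeros and ones, and $u-\E u=q(u-v)/N$. If $|u-v|\le\delta$, then $f^I(S)=f^*(S)$. Hoeffding's inequality \cite{H63} states that such a mean deviates from its expectation by more than $s$ with probability at most $2\exp(-2ps^2)$. As $p/n$ and $q/n$ have positive limits, there is $\gamma>0$ such that for large $n$,
\begin{align*}
\Pr[f^I(S)\ne f^*(S)]\le2\exp(-2p\delta^2q^2/N^2)\le\e^{-2\gamma n}.
\end{align*}

Consider an algorithm that uses at most $\e^{\gamma n}$ evaluations, and fix its random choices. When it is run on $f^*$, it evaluates or outputs at most $\e^{\gamma n}+1$ sets, none of which depends on $I$. With probability at least $1-2\e^{-\gamma n}$, the functions $f^I$ and $f^*$ agree on all of these sets. In that event the run on $f^I$ is the same, and its output has value at most $U$. Averaging also over the random choices of the algorithm, we find a set $I$ for which the expected value of the output on $f^I$ is at most $U+2n\e^{-\gamma n}$. By \eqref{gap}, the ratio of this to the optimal value is at most
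\begin{align*}
\frac{\rho(\alpha,c)}{1-\varepsilon/3}+o(1)\le\rho(\alpha,c)+\frac\varepsilon2+o(1).
\end{align*}
This proves part (ii) and completes the proof of Theorem \ref{thm}. \qed

\end{document}
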